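# Preconditioning interior point linear systems with arbitrary weights by unweighted reduced augmented systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Near the solution of a linear program, the diagonal weights in the interior-point Newton system separate into two clusters, and the system can be written as a reduced augmented equation. We show that a Newton system with arbitrary positive weights can be solved through a few *unweighted* equations of this form, built on column submatrices of the constraint matrix. The only assumption on that matrix is full row rank. If the weights take $q$ distinct values, a sweep through $q$ randomly chosen unweighted systems multiplies the mean square error by at most $1-1/q$. For $n$ variables and weights whose extreme ratio is $\kappa$, there is a fixed list of $O(\log^2(2\kappa)\log(2n))$ unweighted systems that serves for all right-hand sides. A list of polylogarithmic length can be found, with high probability, by $\exp(O(\sqrt{\log\kappa\,\log\log(n\kappa)}))$ unweighted solves, up to a polylogarithmic factor. The classical bound for conjugate gradients is of order $\sqrt\kappa$. All results are for exact arithmetic, and they bound the number of unweighted solves, not the cost of one.

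## 1 Introduction

An interior-point method (IPM) for linear programming (LP) spends most of its time on linear systems. These systems share the constraint matrix $A\in\mathbb R^{m\times n}$ and differ in a positive diagonal weight matrix $D$. The ratio $\kappa$ of the largest weight to the smallest becomes very large during the run, and this is the main obstacle to iterative solution.

Chai and Toh [6] exploit the fact that the weights eventually form two clusters. They eliminate the variables of one cluster to obtain a reduced augmented equation (RAE), and they precondition it with a matrix of the same block form. Related reformulations are used in semidefinite programming [7]. The analysis in [6] says nothing about the middle of the run, where the weights are spread over many scales, and the algorithm there uses a separate first phase. This raises a basic question: are systems with many scales harder than the two-cluster systems of the final phase?

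The general bounds that we know of involve a power of $\kappa$, a power of the dimension, or a condition measure of $A$. Conjugate gradients preconditioned by $AA^\top$ takes $O(\sqrt\kappa)$ steps per digit. Basis preconditioners [15] give a condition number bounded in terms of the measure $\bar\chi_A$ [13], which can be exponentially large, or by a polynomial in $m$ and $n$ when the basis has nearly maximal volume [16]. Layered least squares [19] treats the scales one at a time, but its accuracy requires gaps between them that are large compared with $\bar\chi_A$. The accuracy bounds for the layered iterative method of [3] also depend on condition measures of $A$.

In this paper we remove all three dependences, up to subpolynomial factors. Our building block is the RAE for a column submatrix of $A$, with weight $0$ on one cluster and weight $1$ on the other. We call this an *unweighted system*. We prove the following for every $A$ of full row rank.

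* If $D$ has $q$ distinct entries, then $O(q^2)$ unweighted solves per digit suffice in mean square, whatever the entries and the dimensions are. For general $D$, a fixed list of polylogarithmically many unweighted systems serves for all right-hand sides (Theorem 1). The systems depend on $A$ and $D$, and this theorem does not count the cost of choosing them.
* A list of polylogarithmic length can be constructed, with high probability, from the unweighted solver itself. The construction uses $(n\kappa)^{o(1)}$ solves, each accompanied by a product with $A$ and $O(n)$ other operations. The solves need only inverse polynomial relative accuracy (Theorem 2).
* From a feasible, well-centered point whose weight ratio is $\kappa_0$, an IPM can reduce the barrier parameter by a factor $\varepsilon$, with high probability, using $\sqrt n\,(n\kappa_0/\varepsilon)^{o(1)}$ exact unweighted solves (Corollary 7.1).

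The method keeps one class of equal weights and rounds the others at random to $0$ or $\infty$. The solution of the rounded system may be very inaccurate. Its restriction to the kept class, however, is unbiased and has bounded second moment, so we use only that restriction.

We write $\|\cdot\|$ for the vector and matrix 2-norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_D^2=v^\top Dv$. For an index set $C$, $A_C$ is the column submatrix, $Q_{CC}$ is the principal submatrix, and $I_C$ is the coordinate projector. Vectors and matrices indexed by a subset are padded with zeros when needed. The column space of $M$ is $\mathcal R(M)$. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

Section 2 defines the systems. Section 3 shows that partitioning the weights by size alone cannot beat $\sqrt\kappa$ within a natural class of linear schemes. Section 4 analyzes the rounding of weights, and section 5 builds the preconditioner. Section 6 constructs it from unweighted solves. Section 7 treats LP, and section 8 concludes.

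## 2 Problem formulation

Consider the pair of problems

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+z=c,\ z\ge 0\},$$

where $A=[a_1,\dots,a_n]$ has full row rank. Put $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $D=X^{-1}Z$. The search direction solves an augmented system

$$\begin{bmatrix}-D&A^\top\\ A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}g\\ r\end{bmatrix}.\tag{1}$$

Until section 7 we write $(x,y)$ for its unknowns.

We allow weight vectors $d\in[0,\infty]^n$. Such a vector divides the indices into the *free* set $B=\{i:d_i=0\}$, the *active* set $T=\{i:0<d_i<\infty\}$, and the *deleted* set $N=\{i:d_i=\infty\}$. The associated system is

$$x_N=0,\qquad -d_ix_i+a_i^\top y=g_i\quad(i\notin N),\qquad Ax=r.\tag{2}$$

We call $d$ *admissible* if $A_B$ has full column rank and $[A_B,A_T]$ has full row rank. The square system (2) then has a unique solution. Indeed, a homogeneous solution satisfies $\sum_{i\in T}d_ix_i^2=y^\top Ax=0$, which gives in turn $x_T=0$, $x_B=0$ and $y=0$.

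The system is *unweighted* if all active weights are equal. After scaling $g$ and $y$, their common value is $1$. Eliminating $x_T=A_T^\top y-g_T$ then gives the equivalent equation

$$\begin{bmatrix}A_BA_B^\top+A_TA_T^\top&A_B\\ A_B^\top&0\end{bmatrix}\begin{bmatrix}y\\ x_B\end{bmatrix}=\begin{bmatrix}r+A_Bg_B+A_Tg_T\\ g_B\end{bmatrix}.\tag{3}$$

This is the RAE of [6] for the submatrix $[A_B,A_T]$, with $D_1=0$, $D_2=I$ and $E_1=I$ in the notation of that paper.

For admissible $d$ we write $D=\mathrm{diag}(d_T)$ and call

$$u=D^{1/2}x_T$$

the *scaled solution*. An *$\varepsilon$-solver* for $d$ is a procedure that, for every $(g,r)$, returns $v\in\mathbb R^T$ with $\|v-x_T\|_D\le\varepsilon\|x_T\|_D$.

Given $v\in\mathbb R^T$, the *residual right-hand side* is

$$(g+Dv,\ r-Av).\tag{4}$$

For this right-hand side, (2) has the solution $(x-v,y)$. Thus its scaled solution is the scaled error of $v$. In particular, $k$ rounds of iterative refinement turn an $\varepsilon$-solver into an $\varepsilon^k$-solver.

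## 3 Limits of partitioning by size

The partition in [6] is made by comparing the weights with a threshold, so equal weights are never separated. We first show that this restriction is costly.

Let $A=[M,\ I]$ with $M$ diagonal and nonsingular, let $D=\mathrm{diag}(\kappa I,I)$, and let $g=0$. A *blockwise scheme of length $k$* starts from $r$, forms linear combinations of vectors in $\mathbb R^m$, and performs at most $k$ other operations. Each of these is either a product with $M$ or an unweighted solve in which $B$, $T$ and $N$ are unions of the two column blocks. The operations and coefficients may depend on $M$ and $\kappa$, but not on $r$.

**Proposition 3.1** *If $k<\sqrt\kappa/9$, there is an $M$ of order at most $6k+2$ for which no blockwise scheme of length $k$ attains $\|v-x\|_D\le\frac18\|x\|_D$ for all $r$.*

**Proof.** Every vector formed is $f(M)r$ for a real rational function $f$. Its only poles are at $0$ and $\infty$, of order at most $2k$, and at $\pm i$, of order at most $k$. Such functions form a space of dimension $6k+1$.

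The second block of $x$ is $f_*(M)r$, where $f_*(\sigma)=\kappa/(\kappa+\sigma^2)$. Also $\|x\|_D^2=r^\top f_*(M)r\le\|r\|^2$. A successful scheme therefore gives an $f$ with $|f-f_*|\le1/8$ on the spectrum of $M$.

Suppose that such an $f$ exists for every set of at most $6k+2$ nonzero reals. By Helly's theorem one exists for every finite set, and by compactness one exists for all of $\mathbb R\setminus\{0\}$. This $f$ is bounded by $9/8$, so it has no pole at $0$ or $\infty$. Hence $f(\tan(\phi/2))$ is a trigonometric polynomial of degree at most $k$.

We have $f(\sqrt\kappa)-f(\infty)\ge1/4$, and the two corresponding angles differ by at most $2/\sqrt\kappa$. Bernstein's inequality gives $1/4\le(9k/8)(2/\sqrt\kappa)$, a contradiction. ∎

**Remark 3.1** On the same instances, Theorem 1(b) below attains this accuracy with $O(\log\kappa)$ unweighted solves. It does so by splitting classes of equal weights.

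## 4 Rounding the weights

For admissible $d$, let $P$ be the orthogonal projector of $\mathbb R^T$ onto

$$W=\{D^{-1/2}A_T^\top y: A_B^\top y=0\}.$$

The orthogonal complement is $W^\perp=\{D^{1/2}x_T: A_Tx_T\in\mathcal R(A_B)\}$. For $w\in\mathbb R^T$, the scaled solution for $(g,r)=(0,A_TD^{-1/2}w)$ lies in both $W$ and $w+W^\perp$, so it equals $Pw$. An $\varepsilon$-solver therefore computes $Pw$ and $(I-P)w$ with error at most $\varepsilon\|w\|$.

In this section $d'$ agrees with $d$ outside $T$. We use the same right-hand side for both, and write $(x',y')$ and $u'$ for the solution and scaled solution belonging to $d'$.

**Lemma 4.1** *Let $d$ and $d'$ be admissible. Put $\xi=D^{1/2}x'_T$ and $\zeta=D^{-1/2}(A_T^\top y'-g_T)$. Then*

$$u=P\xi+(I-P)\zeta.\tag{5}$$

*Moreover, $u'=Ju$ for a matrix $J$ that does not depend on $(g,r)$.*

**Proof.** Since $A_T(x'_T-x_T)\in\mathcal R(A_B)$, we have $\xi-u\in W^\perp$. Since $A_B^\top(y'-y)=0$, we have $\zeta-u\in W$. This proves (5).

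Both $u$ and $u'$ are linear in $(g,r)$. If $u=0$, then $x_T=0$ and $A_T^\top y=g_T$. In that case $(x,y)$ also solves the system for $d'$, so $u'=0$. Hence $u'$ is a linear function of $u$. ∎

To *free* a set $C\subseteq T$ means to change its weights to $0$. To *delete* it means to change them to $\infty$.

**Lemma 4.2** *Let $Q=P$ if $C$ is freed, and $Q=I-P$ if $C$ is deleted. Suppose that $Q_{CC}$ is nonsingular, and let $Y_C=(Q_{CC})^{-1}$, padded with zeros. Then the new weight vector is admissible, and*

$$u'=u-QY_Cu,\qquad \|u'\|^2=\|u\|^2+u^\top(I-2Q)Y_Cu.\tag{6}$$

**Proof.** Suppose that $C$ is freed. No nonzero vector of $W^\perp$ is supported on $C$, so $[A_B,A_C]$ has full column rank. In (5) we have $\zeta_C=0$, and $f=\xi-\zeta$ is supported on $C$. Thus $u=\zeta+Pf$ gives $f=Y_Cu$, and $u'=\zeta=u-PY_Cu$.

Suppose that $C$ is deleted. No nonzero vector of $W$ is supported on $C$, so $[A_B,A_{T\setminus C}]$ has full row rank. The same calculation applies with $\xi$ and $\zeta$ exchanged and with $I-P$ in place of $P$.

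The norm identity follows from $Y_CQY_C=Y_C$. ∎

**Lemma 4.3** *Let $i\in T$. Free $i$ with probability $P_{ii}$, and delete it otherwise. The result is admissible with probability one, and*

$$\mathbb E\,u'=u-u_ie_i,\qquad \mathbb E\|u'\|^2\le\|u\|^2 .$$

**Proof.** For $Q\in\{P,I-P\}$, the corresponding outcome has probability $Q_{ii}$. If $Q_{ii}>0$, then by (6) this outcome contributes

$$-u_iQe_i\ \text{ to }\ \mathbb E(u'-u),\qquad u_i^2-2u_i(Qu)_i\ \text{ to }\ \mathbb E(\|u'\|^2-\|u\|^2).$$

If $Q_{ii}=0$, then $Qe_i=0$. The first expression is then still correct, and the second is an upper bound. Summing over the two choices of $Q$ gives $-u_ie_i$ and $0$. ∎

## 5 Preconditioning approach

### 5.1 Existing constructions

The averaging in Lemma 4.3 has a long history. A weighted least squares solution is a convex combination of basic solutions [2]. The coefficients form a determinantal measure, for which conditioning corresponds to contraction and deletion [12]. A basis sampled from this measure gives an unbiased solution, but its variance can grow with the dimension [8]. Related expectation formulas for inverses of sampled submatrices appear in [14].

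For graph Laplacians, Li and Schild [11] contract or delete edges according to their leverage scores to obtain a martingale. Forster et al. [9] do so in batches, using properties of electrical flows.

We use this averaging differently. We stop rounding when one class remains and discard the correction outside that class, as restricted additive Schwarz methods [5] do for subdomains. This removes the dimension from the variance.

### 5.2 Preconditioner design

Let $d$ be admissible, and let $T_1,\dots,T_q$ be its classes of equal active weights. A *$(\beta,\nu)$-rounding for $T_j$* is a random admissible $d'$ with the following properties. It agrees with $d$ on $T_j$ and outside $T$, its system is unweighted, and for every $(g,r)$,

$$\|\mathbb E\,u'_{T_j}-u_{T_j}\|\le\beta\|u\|,\qquad \mathbb E\|u'\|^2\le\nu\|u\|^2.\tag{7}$$

One *sweep* with step size $\omega$ updates $v\in\mathbb R^T$ as follows.

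**Step 1.** Form the residual right-hand side (4).

**Step 2.** For $j=1,\dots,q$, draw a fresh rounding for $T_j$. Solve its unweighted system with this right-hand side, obtaining $x^{(j)}$.

**Step 3.** For each $j$, add $\omega x^{(j)}_{T_j}$ to $v_{T_j}$.

**Lemma 5.1** *Suppose that the roundings satisfy (7) with $\beta\sqrt q<1$, and let $\omega=(1-\beta\sqrt q)/(q\nu)$. A sweep multiplies the scaled error by a random matrix $M$ such that*

$$\mathbb E\|Mu\|^2\le\Big(1-\frac{(1-\beta\sqrt q)^2}{q\nu}\Big)\|u\|^2\qquad\text{for all }u\in\mathbb R^T.$$

**Proof.** The scaled error $u$ is the scaled solution for (4), and every $u\in\mathbb R^T$ arises in this way. Let $J_j$ be the matrix of Lemma 4.1 for the $j$th rounding. Then $Mu=u-\omega\hat u$, where $\hat u=\sum_jI_{T_j}J_ju$.

The summands have disjoint supports, so (7) gives $\|\mathbb E\hat u-u\|\le\beta\sqrt q\|u\|$ and $\mathbb E\|\hat u\|^2\le q\nu\|u\|^2$. Hence

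$$\mathbb E\|Mu\|^2\le\big(1-2\omega(1-\beta\sqrt q)+\omega^2q\nu\big)\|u\|^2,$$

and the stated $\omega$ gives the result. ∎

The next lemma is a standard Richardson iteration, which lets us pass between nearby weights.

**Lemma 5.2** *Let $d$ and $\bar d$ be admissible with the same sets $B,T,N$, and suppose that $d\le\bar d\le Kd$ on $T$. For $0<\varepsilon<1$, an $\varepsilon$-solver for $d$ is obtained from $O(K\log(2K)\log(2K/\varepsilon))$ calls to a $\frac12$-solver for $\bar d$.*

**Proof.** By refinement, $O(\log(2K))$ calls give a $1/(4K)$-solver for $\bar d$. Starting from $v=0$, apply it repeatedly to the residual right-hand side for $d$, and add the result to $v$.

Put $\xi=\bar D^{1/2}(x_T-v)$ and $\Theta=\bar D^{-1}D$. Apply (5) with $\bar d$ as the base vector, and let $\bar P$ be its projector. The exact scaled correction is

$$\bar P\xi+(I-\bar P)\Theta\xi=\xi-(I-\bar P)(I-\Theta)\xi .$$

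Its norm is at most $2\|\xi\|$. One step therefore multiplies $\|\xi\|$ by at most $1-1/K+1/(2K)$. The norms $\|\cdot\|_D$ and $\|\cdot\|_{\bar D}$ differ by a factor of at most $\sqrt K$, so $\lceil2K\ln(\sqrt K/\varepsilon)\rceil$ steps suffice. ∎

**Theorem 1** *Let $A$ have full row rank and let $D$ be positive diagonal.*

*(a) Suppose that $D$ has $q$ distinct entries. There are roundings for which $\ell$ sweeps with $\omega=1/q$, started at $v=0$, give*

$$\mathbb E\|v-x\|_D^2\le(1-1/q)^\ell\,\|x\|_D^2$$

*for every right-hand side of (1).*

*(b) Under the same assumption, there is a fixed list of $q\lceil q\ln(4n)\rceil$ unweighted systems such that one pass through the list is a $\frac12$-solver.*

*(c) For any $D$ with weight ratio $\kappa$, there is a fixed list of $O(\log^2(2\kappa)\log(2n))$ unweighted systems such that, for each $0<\varepsilon<1$, $O(\log(2/\varepsilon))$ passes give an $\varepsilon$-solver.*

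**Proof.** (a) Apply Lemma 4.3 in turn to each index outside $T_j$, always with the projector of the current weights. At the end the active set is $T_j$. Iterated conditional expectation shows that this is a $(0,1)$-rounding. Now apply Lemma 5.1 to each sweep.

(b) Let $M_1,\dots,M_\ell$ be the matrices of the sweeps. Applying (a) with each coordinate vector as the scaled solution gives

$$\mathbb E\|M_\ell\cdots M_1\|_F^2\le n(1-1/q)^\ell .$$

This is at most $1/4$ for $\ell=\lceil q\ln(4n)\rceil$. Some outcome therefore has $\|M_\ell\cdots M_1\|\le1/2$.

(c) Round the weights up to powers of two, which leaves at most $\lceil\log_2\kappa\rceil+1$ values. Apply (b), and then Lemma 5.2 with $K=2$. ∎

**Remark 5.1** Two more unweighted solves recover $y$ and restore feasibility. Suppose that $\|v-x\|_D\le\varepsilon\|x\|_D$, and put

$$\hat x=v+A^\top(AA^\top)^{-1}(r-Av),\qquad \hat y=(AA^\top)^{-1}A(g+Dv).$$

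Then $A\hat x=r$. The vectors $\hat x-x$ and $A^\top(\hat y-y)$ are orthogonal projections of $v-x$ and $D(v-x)$, respectively. Hence

$$\|\hat x-x\|_D\le\sqrt\kappa\,\varepsilon\|x\|_D,\qquad \|A^\top(\hat y-y)\|_{D^{-1}}\le\sqrt\kappa\,\varepsilon\|x\|_D.\tag{8}$$

## 6 Algorithm design

The roundings in Theorem 1 treat one index at a time, and their probabilities come from weighted systems of the kind we wish to solve. We remove the first difficulty by rounding in batches, and the second by a recursion on the weight ratio.

Fix a failure probability $\delta\in(0,1)$. Put

$$\Lambda=\lceil c_0+2\ln(n\kappa/\delta)\rceil,$$

where $c_0$ is a sufficiently large absolute constant. Then $n\le e^\Lambda$, $\lceil\log_2\kappa\rceil+1\le\Lambda$ and $e^{-\Lambda}\le\delta$. We freely use inequalities that hold for all large $\Lambda$. We also fix

$$\theta=\Lambda^{-2},\quad \rho=\Lambda^{-6},\quad\gamma=\Lambda^{-7},\quad k=\Lambda^9,\quad \eta=1-2^{-1/k},\quad h=\Lambda^{16}.$$

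Note that $1/(2k)\le\eta\le1/k$. The exponents have not been optimized.

Two published facts are needed.

**(F1)** [1] Let $a\in\mathbb R^n$, and let $\Gamma$ be an $n\times h$ matrix of independent random signs. Then $\|a^\top\Gamma\|^2/h$ lies between $(1\pm\gamma)\|a\|^2$, except with probability at most $2\exp(-h(\gamma^2/4-\gamma^3/6))$.

**(F2)** [18] Let $F_j$ be independent positive semidefinite random matrices of order at most $n$, with $\|F_j\|\le L$. If $t>0$ and $t\ge e^2\|\sum_j\mathbb EF_j\|$, then $\Pr(\|\sum_jF_j\|\ge t)\le ne^{-t/L}$.

### 6.1 Selection of a batch

We seek a random set $C$ inside a given set $H$ such that $\mathbb EY_C$ is close to $\eta I_H$. Leverage scores are estimated by sketching, as in [17]. Well-conditioned submatrices are obtained by sampling, pruning and decoupling, in the manner of [4].

**Lemma 6.1** *Let $Q$ be an orthogonal projector on $\mathbb R^T$, and let $H\subseteq T$. Suppose that products $Qw$ are available with error at most $e^{-5\Lambda}\|w\|$. With $2h$ products and $O(nh)$ other operations, one can draw a set $\hat C\subseteq H$ with the following property.*

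*There is a random set $C\subseteq H$ such that $\Pr(C\ne\hat C)\le e^{-6\Lambda}$, the matrix $Q_{CC}$ is always nonsingular, and*

$$\mathbb EY_C=\eta(I_H-\Omega+R),\qquad \Omega\succeq0,\quad\|Q\Omega\|\le\theta,\quad\|R\|\le\theta.\tag{9}$$

*The empty set is allowed, with $Y_\emptyset=0$.*

**Proof.** *Sampling.* The number $\tau_i=Q_{ii}$ is the squared norm of row $i$ of $Q$. By (F1), $h$ products with sign vectors give estimates $\hat\tau_i$ satisfying

$$|\sqrt{\hat\tau_i}-\sqrt{\tau_i}|\le\gamma\sqrt{\tau_i}+e^{-4\Lambda}\qquad(i\in H),$$

except with probability $2ne^{-\Lambda^2/5}$. Until the last paragraph of the proof, we condition on estimates that satisfy these bounds.

Let $H_0=\{i\in H:\hat\tau_i<e^{-2\Lambda}\}$ and $H'=H\setminus H_0$. Then

$$\|QI_{H_0}\|^2\le\sum_{i\in H_0}\tau_i\le2e^{-\Lambda}\le\theta^2,$$

and $\hat\tau_i=(1+O(\gamma))\tau_i$ on $H'$. Form $S$ by including each $i\in H'$ independently with probability $\eta\hat\tau_i$. The unit vectors $v_i=Qe_i/\sqrt{\tau_i}$ satisfy

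$$\sum_{i\in H'}\Pr(i\in S)\,v_iv_i^\top\preceq2\eta I.\tag{10}$$

*Pruning.* For $i\in S$ put $c_i=\sum_{j\in S\setminus\{i\}}(v_i^\top v_j)^2$. Row $i$ of the matrix $(Q_{ij}/\sqrt{\hat\tau_i\hat\tau_j})_{i,j\in S}$ has squared norm $(1+O(\gamma))(1+c_i)$.

Estimate these squared norms with $h$ new sign vectors. The product errors change the estimated norms by at most $\sqrt n\,e^{-3\Lambda}$. Let $\hat C$ consist of the indices whose estimate is at most $1+2\rho$. By (F1), except with probability $2ne^{-\Lambda^2/5}$,

$$\{i\in S:c_i\le\rho\}\ \subseteq\ \hat C\ \subseteq\ S^*:=\{i\in S:c_i\le3\rho\}.\tag{11}$$

*Conditioning.* Let $G$ be the Gram matrix of $(v_i)_{i\in S^*}$. Fix a partition $H'=H_1\cup H_2$, and let $V$ have the columns $v_i$, $i\in S\cap H_1$. By (10) and (F2), $\|V\|^2\le10\Lambda$ except with probability $e^{-9\Lambda}$.

Condition on a set $S\cap H_1$ for which this holds, and put $b_j=V^\top v_j$. Consider the independent matrices $1_{\{j\in S\}}b_jb_j^\top$ for those $j\in H_2$ with $\|b_j\|^2\le3\rho$. By (10), their expected sum has norm at most $20\eta\Lambda$. By (F2), their sum has norm at most $30\rho\Lambda$ except with probability $e^{-9\Lambda}$.

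Every $j\in S^*\cap H_2$ has $\|b_j\|^2\le c_j\le3\rho$. So the block $I_{H_1}GI_{H_2}$ is a submatrix of the matrix whose columns are the $b_j$ in this sum. It follows that

$$\|I_{H_1}GI_{H_2}\|\le\sqrt{30\rho\Lambda}\tag{12}$$

except with probability $2e^{-9\Lambda}$.

Now choose the partition uniformly at random. By Markov's inequality, except for an event of probability $2e^{-7\Lambda}$ in $S$, (12) fails for at most a fraction $e^{-2\Lambda}$ of the partitions. Every block has norm at most $n$, and $G-I_{S^*}$ is four times the average of the blocks. Therefore

$$\|G-I_{S^*}\|\le4\big(\sqrt{30\rho\Lambda}+e^{-\Lambda}\big)=O(\Lambda^{-5/2}).\tag{13}$$

*Expectation.* Let $C=\hat C$ when (11) and (13) hold, and $C=\emptyset$ otherwise. By (13), $Q_{CC}$ is nonsingular, and $Y_C$ lies between the matrices

$$\big(1\pm O(\Lambda^{-5/2})\big)\sum_{i\in C}\tau_i^{-1}e_ie_i^\top$$

in the semidefinite order. By (10), $\mathbb E(c_i\mid i\in S)\le2\eta$. Hence, for $i\in H'$,

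$$\eta\hat\tau_i\ \ge\ \Pr(i\in C)\ \ge\ \eta\hat\tau_i(1-2\eta/\rho)-e^{-6\Lambda}.$$

Since $\hat\tau_i\ge e^{-2\Lambda}$, this gives $\Pr(i\in C)=(1+O(\Lambda^{-3}))\eta\tau_i$. The conditional expectation of $Y_C$ is thus $\eta(I_H-I_{H_0}+O(\Lambda^{-5/2}))$.

Finally, when the first estimates violate their bounds, set $C=\emptyset$ and replace $H_0$ by $\emptyset$ in the analysis. Averaging gives (9) with $\Omega=\mathbb EI_{H_0}$. The exceptional probabilities add up to less than $e^{-6\Lambda}$. ∎

### 6.2 Rounding by batches

Call $d$ *dyadic of width $p$* if its active weights are powers of two in an interval $[2^a,2^{a+p}]$, with $a$ and $p$ integers. Let $t$ be the weight of the class $T_j$. We move the other active weights toward $t$ by two kinds of step.

**Lower step.** If the smallest active weight is below $t$, let $H$ be the set of indices that have it. Divide their weights by $1-\eta$, and call the result $\tilde d$. Apply Lemma 6.1 with $Q=\tilde P$, the projector of $\tilde d$, and free $C$.

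**Upper step.** If the largest active weight is above $t$, let $H$ be the set of indices that have it. Multiply their weights by $1-\eta$, and call the result $\tilde d$. Apply Lemma 6.1 with $Q=I-\tilde P$, and delete $C$.

All active weights remain integer powers of $2^{1/k}$. After at most $kp$ steps they all equal $t$, and $T_j$ is never changed. Here we use the ideal set $C$. Its replacement by the computed set $\hat C$ is handled in section 6.3.

**Lemma 6.2** *Let $d$ be admissible and dyadic of width $p<\Lambda$, with $q$ classes. The process above gives a $(1/(2\sqrt q),\,2)$-rounding for $T_j$.*

**Proof.** Consider one step, conditional on the past. Let $u$, $\tilde u$ and $u'$ be the scaled solutions before the step, for $\tilde d$, and after the step.

Apply (5) with $\tilde d$ as the base vector and the old weights as $d'$. For a lower step, $\zeta=(I-\eta I_H)\xi$, and we put $w=\xi$. For an upper step, $\xi=(I-\eta I_H)\zeta$, and we put $w=\zeta$. In both cases,

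$$u=(I-\eta I_H)^{1/2}w,\qquad \tilde u=w-\eta(I-Q)I_Hw,\qquad u'=\tilde u-QY_C\tilde u .$$

From (9) and $\eta\le\theta$ we get

$$\mathbb Eu'=w-\eta I_Hw+O(\eta\theta)\|u\| .$$

Since $T_j$ is disjoint from $H$, it follows that $\|\mathbb Eu'_{T_j}-u_{T_j}\|=O(\eta\theta)\|u\|$.

Next use (6) and (9), dropping the nonpositive term $-\eta\tilde u^\top\Omega\tilde u$:

$$\begin{aligned}\mathbb E\|u'\|^2&\le\|\tilde u\|^2+\eta\,w^\top(I-2Q)I_Hw+O(\eta\theta)\|u\|^2\\&=\|w\|^2-2\eta\,w^\top(I-Q)I_Hw+\eta\,w^\top(I-2Q)I_Hw+O(\eta\theta)\|u\|^2\\&=\|w\|^2-\eta\,w^\top I_Hw+O(\eta\theta)\|u\|^2\\&=(1+O(\eta\theta))\|u\|^2 .\end{aligned}$$

There are at most $kp$ steps, and $kp\,\eta\theta\le1/\Lambda$. The second moment therefore grows by a factor of at most $e^{O(1/\Lambda)}\le2$. The biases add up to $O(1/\Lambda)$ times the initial $\|u\|$. This factor is at most $1/(2\sqrt q)$, because $q\le\Lambda$. ∎

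### 6.3 Implementation

An *oracle* is a deterministic procedure that, given an admissible unweighted system and a right-hand side, returns $x_T$ with relative error at most $e^{-13\Lambda}$ in the 2-norm. It may return anything on inadmissible input.

**Theorem 2** *Let $A$ have full row rank, and let $D$ be positive diagonal with weight ratio $\kappa$. A randomized algorithm making*

$$\Lambda^{O(1)}\exp\Big(O\big(\sqrt{\log(2\kappa)\,\log\Lambda}\big)\Big)$$

*oracle calls produces a list of $O(\Lambda\log^2(2\kappa))$ unweighted systems. With probability at least $1-\delta$, for every $0<\varepsilon<1$, $O(\log(2/\varepsilon))$ passes of oracle calls through this list give an $\varepsilon$-solver for (1). The remaining work is $O(1)$ products with $A$ and $O(n)$ operations per call.*

**Proof.** By Lemma 5.2 with $K=2$, it suffices to construct a $\frac12$-solver for a dyadic vector of width $p_0=\lceil\log_2\kappa\rceil$. Put $s=1+\lfloor\sqrt{p_0\ln\Lambda}\rfloor$. We define a procedure BUILD for every admissible dyadic $d$ of width $p\le p_0$.

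*The procedure.* If $p=0$, the oracle itself is the solver. Otherwise let $q\le p+1$ be the number of classes, and put $\ell=64q\Lambda$. For each of $\ell$ sweeps, draw and store one rounding for each class, following section 6.2 with $\hat C$ in place of $C$. The solver returned performs these $\ell$ sweeps with $\omega=1/(4q)$. One use of it takes $64q^2\Lambda$ oracle calls and involves no recursion.

Drawing the roundings takes at most $U=64\Lambda^{13}$ steps. Each step needs products with the projector of some $\tilde d$ whose active weights lie in $[2^a,2^{a+p}]$. To provide them, keep the free and deleted sets of $\tilde d$, and on its active set put

$$\bar d_i=\max\big\{2^{\lceil\log_2\tilde d_i\rceil},\ 2^{a+\min(s,p)}\big\}.$$

Then $\tilde d\le\bar d\le2^s\tilde d$, and $\bar d$ is dyadic of width $p'=\max(p-s,0)$. Call BUILD once for $\bar d$. By Lemma 5.2, the solver it returns gives all $2h$ products to accuracy $e^{-5\Lambda}$ with $2^s\Lambda^{O(1)}$ oracle calls.

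*Cost.* Let $F(p)$ be the largest number of calls made by BUILD at width $p$. Then $F(0)=0$ and $F(p)\le\Lambda^{c}(F(p')+2^s)$ for an absolute constant $c$. Hence

$$F(p_0)\le(2\Lambda^c)^{\lceil p_0/s\rceil}\,2^s=\Lambda^{O(1)}\exp\big(O(\sqrt{p_0\ln\Lambda})\big).$$

*Comparison with an ideal run.* Let $\varphi(p)$ be the supremum, over admissible dyadic inputs of width $p$, of the probability that BUILD fails to return a $\frac12$-solver. Couple the actual run with an ideal run that uses $C$ instead of $\hat C$, and uses exact products whenever a recursive call fails.

In the ideal run all weight vectors are admissible, and the roundings are independent and satisfy Lemma 6.2. The two runs coincide except with probability $U(\varphi(p')+e^{-6\Lambda})$.

Let $J_{t,j}$ be the matrices of the ideal roundings, and let $M_t$ be the matrices of the corresponding sweeps with exact solves. Lemmas 5.1 and 6.2, applied to coordinate vectors, give

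$$\mathbb E\|J_{t,j}\|_F^2\le2n,\qquad \mathbb E\|M_t\cdots M_{i+1}\|_F^2\le n\Big(1-\frac1{8q}\Big)^{t-i}\quad(0\le i\le t\le\ell).$$

By Markov's inequality and a union bound, except with probability $e^{-6\Lambda}$, all these matrices have norm at most $e^{4\Lambda}$ and $\|M_\ell\cdots M_1\|\le1/4$.

*Oracle errors.* On this event, let $u_t$ be the scaled error after $t$ sweeps with the inexact oracle, for an arbitrary right-hand side. Then

$$u_t=M_tu_{t-1}+f_t,\qquad \|f_t\|\le\omega\sum_je^{-13\Lambda}\|J_{t,j}u_{t-1}\|\le e^{-9\Lambda}\|u_{t-1}\|.$$

Consequently,

$$\|u_t-M_t\cdots M_1u_0\|\le e^{-5\Lambda}\sum_{i<t}\|u_i\|.$$

By induction, $\|u_t\|\le2e^{4\Lambda}\|u_0\|$ for all $t\le\ell$. Therefore

$$\|u_\ell\|\le(1/4+2\ell e^{-\Lambda})\|u_0\|\le\|u_0\|/2,$$

so the stored sweeps form a $\frac12$-solver.

*Failure probability.* We have shown that $\varphi(p)\le U\varphi(p')+(U+1)e^{-6\Lambda}$, and $\varphi(0)=0$. Thus

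$$\varphi(p_0)\le(2U+1)^{\lceil p_0/s\rceil}e^{-6\Lambda}=\exp\big(O(\sqrt{\Lambda\ln\Lambda})-6\Lambda\big)\le e^{-\Lambda}\le\delta .\qquad∎$$

## 7 Application to linear programming

We return to the notation of (1) and write $\mathbf 1$ for the vector of ones. The outer iteration below is the usual short-step method [20]. Feasible inexact directions are analyzed in general in [10], and we include the short calculation that we need.

**Corollary 7.1** *Let $(x^0,y^0,z^0)$ be strictly feasible with $\|X^0Z^0\mathbf 1-\mu_0\mathbf 1\|\le\mu_0/4$, and let $\kappa_0$ be the weight ratio of $D^0=(X^0)^{-1}Z^0$. For $\varepsilon,\delta\in(0,\frac12)$ put $L=\ln(n\kappa_0/(\varepsilon\delta))$. With probability at least $1-\delta$, a feasible point with $x^\top z\le\frac54n\varepsilon\mu_0$ can be computed using*

$$\sqrt n\,\exp\big(O(\sqrt{L\log L})\big)$$

*exact unweighted solves. The remaining work is $O(1)$ products with $A$ or $A^\top$ and $O(n)$ operations per solve.*

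**Proof.** We maintain strict feasibility and $\|XZ\mathbf 1-\mu\mathbf 1\|\le\mu/4$, and stop when $\mu\le\varepsilon\mu_0$. Put

$$\mu^+=\Big(1-\frac1{10\sqrt n}\Big)\mu,\qquad w=(XZ)^{-1/2}(\mu^+\mathbf 1-XZ\mathbf 1).$$

Then $\|w\|\le0.41\sqrt\mu$. The exact direction solves (1) with $r=0$ and $g=-D^{1/2}w$, and $\Delta z=-A^\top\Delta y$. Its scaled parts $D^{1/2}\Delta x$ and $D^{-1/2}\Delta z$ are orthogonal and sum to $w$.

Use Theorem 2 with accuracy $1/(100\sqrt\kappa)$, followed by Remark 5.1. The computed direction preserves the equality constraints. Its scaled parts $f_x,f_z$ are therefore orthogonal, and (8) gives $\|f_x+f_z-w\|\le0.02\|w\|$.

Each part has norm at most $0.42\sqrt\mu<\min_i\sqrt{x_iz_i}$, so the full step preserves positivity. Moreover,

$$\|X^+Z^+\mathbf 1-\mu^+\mathbf 1\|\le\sqrt{1.25\mu}\,\|f_x+f_z-w\|+\tfrac12\|f_x+f_z\|^2\le0.1\mu\le\mu^+/4 .$$

Thus $O(\sqrt n\log(1/\varepsilon))$ iterations suffice.

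It remains to bound $\kappa$. Feasibility gives $(x-x^0)^\top(z-z^0)=0$, so $x^\top z^0+z^\top x^0\le\frac52n\mu_0$. Hence $x_i/x_i^0$ and $z_i/z_i^0$ are at most $10n/3$. Since

$$\frac{D_{ii}}{D^0_{ii}}=\Big(\frac{z_i}{z_i^0}\Big)^2\frac{x_i^0z_i^0}{x_iz_i},$$

this ratio is at most $19n^2\mu_0/\mu$. The same bound holds for its reciprocal. Every system solved therefore has $\kappa\le361\,n^4\kappa_0/\varepsilon^2$.

Divide $\delta$ equally among the iterations. Then $\Lambda=O(L)$ in Theorem 2, and the bound follows. ∎

## 8 Conclusions

The reduced augmented equation was designed for the last iterations of an IPM. We have shown that its unweighted form, on column submatrices, is sufficient for every iteration. No gap in the weights is needed, and no condition measure of $A$ enters the number of solves. Any family of matrices whose unweighted systems (3) can be solved quickly therefore has quickly solvable weighted systems, with an overhead of $(n\kappa)^{o(1)}$.

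These are complexity results. The constants in section 6 are far too large for practical use, we have not analyzed floating-point arithmetic, and we report no experiments.

Three questions remain open. (a) The list has polylogarithmic length, but our construction of it is only subpolynomial. We do not know whether polylogarithmically many oracle calls can find it. (b) We do not know whether the count of $O(q^2)$ solves per digit is optimal. (c) The bound (7) tolerates some bias, so cheaper roundings, for example from a basis updated between iterations, may be enough in practice.
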